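\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\mf}{\mathfrak}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\PF}{PF}
\DeclareMathOperator{\Wr}{Wr}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{\bfseries\sffamily Hyperpfaffian Correlations from Newton's Basis:\\ Beta an Even Square Integer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\beta=L^2$ with $L$ a positive even integer. Sinclair and Wells showed that each correlation function of a finite $\beta$-ensemble on the line or the circle is an explicit factor times the hyperpfaffian of an $L$-vector of integrated Wronskians. We give a self-contained proof of their theorem in about half a page, for all the ensembles they consider and every complete family of monic polynomials. We expand the polynomials in the Newton basis whose nodes are the variables of integration. This makes the relevant wedge product triangular, and one integration finishes the proof. Neither the confluent Vandermonde identity nor the hyperpfaffian formula for the partition function is assumed, and no projection or product rule for Wronskians is needed. The ingredients are classical, and the simplification lies in how they are combined.
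\end{abstract}

{\bf MSC2020:} 15B52, 60B20, 60G55, 15A15, 15A75

\section{Introduction}

A $\beta$-ensemble is a random configuration of $M$ points in a set $W\subset\C$ with joint density proportional to
\begin{equation}\label{eq:gas}
\prod_{j<k}|x_k-x_j|^\beta\cdot\prod_{k=1}^M w(x_k),
\end{equation}
where $w\ge0$ is a weight. Such densities describe both eigenvalues of random matrices and charged particles with logarithmic repulsion. On the line and the circle, the correlation functions are determinants for $\beta=2$ and Pfaffians for $\beta=1,4$; see \cite{Forrester}.

When $\beta=L^2$ with $L$ even, the partition function is a hyperpfaffian. This is due to Luque and Thibon \cite{LT} and, for general monic polynomials, to Sinclair \cite{S12}. It extends de Bruijn's formula \cite{deBruijn} for $\beta=4$. Sinclair and Wells \cite[Theorem 4.1]{SW} then expressed the $m$th correlation function as a hyperpfaffian in dimension $L(M-m)$. Their proof quotes the confluent Vandermonde identity in dimension $LM$. It descends to the smaller dimension by means of polynomials adapted to the $m$ marked points, a projection, and a lemma on Wronskians.

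The shortest route we know in the literature instead absorbs the marked points into the weight, a standard device for log-gases. Sinclair \cite{S26a} expresses the correlations in this way, as ratios of hyperpfaffian partition functions; see also \cite[\S2.1]{S26b}. Ishikawa and Zeng \cite[\S\S1, 7]{IZ} treat polynomial insertions and correlations by hyperpfaffians of modified moments. This route passes through the formula for the partition function, and so again depends on the confluent Vandermonde identity.

We keep the change of weight and remove that dependence. The adapted polynomials of \cite{SW} begin with a Newton basis whose nodes are the marked points. We place the nodes at the points being integrated out. One triangular computation then does all the algebra, directly in dimension $L(M-m)$ and for every monic family at once. The triangularity of derivative data in a Newton basis is a classical fact of Hermite interpolation \cite{Dubeau,SV}, and we claim no originality for it or for the change of weight.

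Sections~\ref{sec:ens} and~\ref{sec:alg} contain only definitions. Section~\ref{sec:results} states the theorem and its circular specialization, and compares our argument with earlier ones. The proofs are in Section~\ref{sec:proofs}. The appendix checks that the integrals in the theorem converge, a point left implicit in \cite{SW}.

\section{$\beta$-Ensembles}\label{sec:ens}

Throughout, $L$ is a positive even integer and $\beta=L^2$. For a tuple $\mathbf x$ of any length we write $\Delta(\mathbf x)=\prod_{j<k}(x_k-x_j)$.

Let $\mu$ be a $\sigma$-finite measure on $W\subset\C$ for which polynomials are measurable. We consider any probability density with respect to $\mu^M$ of the form
\begin{equation}\label{eq:f}
f(\mathbf x)=\frac1{M!\,Z}\,\Delta(\mathbf x)^\beta\prod_{k=1}^M u(x_k),
\end{equation}
where $u:W\to\C$ is measurable and $0<Z<\infty$.

This includes the ensembles of \cite{SW}. There one assumes that $|x-y|^2=c(x)c(y)(x-y)^2$ on $W$ for some function $c$, and \eqref{eq:gas} takes the form \eqref{eq:f} with $u=c^{(M-1)\beta/2}w$. One may take $c=1$ on $\R$ and $c(x)=i/x$ on the unit circle $\T$.

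Fix $1\le m\le M$, and put $M'=M-m$ and $N'=LM'$. The $m$th \emph{correlation function} is
\begin{equation}\label{eq:R}
R_m(\mathbf y)=\frac{M!}{M'!}\int_{W^{M'}}f(\mathbf y,\mathbf x)\,d\mu^{M'}(\mathbf x),\qquad \mathbf y\in W^m.
\end{equation}

\section{Hyperpfaffians and Wronskians}\label{sec:alg}

\subsection{The Exterior Algebra}

We follow the notation of \cite{SW}. Let $[N')=\{0,\dots,N'-1\}$, and let $V'$ be the complex vector space with basis $\mathbf e_0,\dots,\mathbf e_{N'-1}$. The space $\Lambda^LV'$ has the basis
\[
\mathbf e_{\mf t}=\mathbf e_{\mf t(0)}\wedge\dots\wedge\mathbf e_{\mf t(L-1)},
\qquad \mf t=\{\mf t(0)<\dots<\mf t(L-1)\}\in\binom{[N')}{L}.
\]
Integrals of $L$-vectors are taken coordinatewise. For $\alpha\in\Lambda^{N'}V'$, let $\ast\alpha$ be the coefficient of $\mathbf e_0\wedge\dots\wedge\mathbf e_{N'-1}$ in $\alpha$. The \emph{hyperpfaffian} of $\gamma\in\Lambda^LV'$ is
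\[
\PF\gamma=\ast\,\frac{\gamma^{\wedge M'}}{M'!},
\]
which is understood to be $1$ when $M'=0$.

\subsection{Wronskians}

A \emph{complete family of monic polynomials} is a list $p_0,\dots,p_{N'-1}$ with $p_i$ monic of degree $i$. Put $\mathbf p(z)=\sum_i p_i(z)\mathbf e_i$ and $D^\ell=\frac1{\ell!}\frac{d^\ell}{dz^\ell}$. Thus $D^\ell\mathbf p(x)$ is the coefficient of $(z-x)^\ell$ in the Taylor expansion of $\mathbf p(z)$ at $x$. The (renormalized) \emph{Wronskians} are
\[
\Wr(\mathbf p_{\mf t};x)=\det\big[D^\ell p_{\mf t(k)}(x)\big]_{k,\ell=0}^{L-1}.
\]
Since the coordinates of a wedge product of vectors are the maximal minors of their matrix,
\begin{equation}\label{eq:omega}
\omega(x):=\mathbf p(x)\wedge D^1\mathbf p(x)\wedge\dots\wedge D^{L-1}\mathbf p(x)
=\sum_{\mf t\in\binom{[N')}{L}}\Wr(\mathbf p_{\mf t};x)\,\mathbf e_{\mf t}.
\end{equation}

\section{Results}\label{sec:results}

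\begin{thm}[{Sinclair and Wells \cite[Theorem 4.1]{SW}}]\label{thm:main}
Let $\beta=L^2$ with $L$ even, let $f$ be a probability density of the form \eqref{eq:f}, and let $1\le m\le M$. For every complete family of monic polynomials and every $\mathbf y\in W^m$,
\begin{equation}\label{eq:main}
R_m(\mathbf y)=\frac1Z\,\Delta(\mathbf y)^\beta\cdot\prod_{j=1}^m u(y_j)\cdot\PF\gamma_{\mathbf y},
\end{equation}
where
\begin{equation}\label{eq:gamma}
\gamma_{\mathbf y}=\sum_{\mf t\in\binom{[N')}{L}}
\bigg(\int_W\prod_{j=1}^m(x-y_j)^\beta\cdot\Wr(\mathbf p_{\mf t};x)\,u(x)\,d\mu(x)\bigg)\mathbf e_{\mf t}.
\end{equation}
\end{thm}

\subsection{Circular $\beta$-Ensembles}

For completeness we also recover the circular formula of \cite[\S4.2]{SW}. Given $\mf t\in\binom{[N')}{L}$, put
\[
\Sigma\mf t=\sum_k\mf t(k),\qquad
\delta\mf t=\Sigma\mf t-\frac{L(N'-1)}2,\qquad
\wt\Delta\mf t=\prod_{j<k}\frac{\mf t(k)-\mf t(j)}{k-j}.
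\]
For $r\in\mathbb Z$, let $g_r(\mathbf y)$ be the coefficient of $x^r$ in $x^{-\beta m/2}\prod_{j}(x-y_j)^\beta$.

\begin{thm}[Sinclair and Wells]\label{thm:circ}
Let $\beta=L^2$ with $L$ even, let $W=\T$ with Haar probability measure, and let $w=1$. For $1\le m\le M$,
\[
R_m(\mathbf y)=\frac1Z\,|\Delta(\mathbf y)|^\beta\cdot\prod_{j=1}^m y_j^{-\beta M'/2}\cdot
\PF\bigg(\sum_{\mf t\in\binom{[N')}{L}}g_{\delta\mf t}(\mathbf y)\,\wt\Delta\mf t\,\mathbf e_{\mf t}\bigg).
\]
\end{thm}

Here $M!\,Z=\int_{\T^M}|\Delta|^\beta d\mu^M=(\beta M/2)!/((\beta/2)!)^M$ is Dyson's integral \cite{Gunson}. Its value plays no part in the proofs.

\subsection{Comparison with Earlier Proofs}

The confluent Vandermonde identity is the statement
\begin{equation}\label{eq:cv}
\ast\big(\omega(x_1)\wedge\dots\wedge\omega(x_{M'})\big)=\Delta(\mathbf x)^\beta .
\end{equation}
It is a special case of Theorem~\ref{thm:main}. Indeed, take $m=1$, $u=1$, and counting measure on $M$ distinct real points $y,x_1,\dots,x_{M'}$. Then $R_1(y)=1$, $Z=\Delta(y,\mathbf x)^\beta$ and $\gamma_y=\sum_k(x_k-y)^\beta\omega(x_k)$. The $\omega(x_k)$ commute and have square zero, so \eqref{eq:main} reduces to \eqref{eq:cv}. To quote \eqref{eq:cv} is therefore to quote the algebraic content of the theorem, and we count its proof as part of any argument that uses it.

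The proof in \cite{SW} has five ingredients:
\begin{enumerate}
\item the confluent Vandermonde identity in dimension $LM$, which is quoted;
\item Fubini's theorem;
\item a triangular computation with polynomials adapted to $\mathbf y$;
\item a splitting of the vector space, and a projection of the Gram $L$-vector;
\item the identity $\Wr(gf_1,\dots,gf_L)=g^L\Wr(f_1,\dots,f_L)$.
\end{enumerate}
Ours uses the second, and a computation of the same kind as the third. The other three are not needed.

The change-of-weight route also avoids the fourth and fifth ingredients, and our final step is the same as in that route. Our saving over it is smaller, and comes before the integration. That route needs a separate proof of \eqref{eq:cv}, for instance by merging nodes in an ordinary Vandermonde determinant \cite[\S5.1]{Wolff} or by repeated row and column reduction \cite{LL}. To reach Theorem~\ref{thm:main} it must also pass from monomials to a general monic family. Below, the single expansion \eqref{eq:newton} does both jobs. It involves no limit, no induction on the number of particles and no previously evaluated determinant.

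\section{Proofs}\label{sec:proofs}

\subsection{The Proof of Theorem~\ref{thm:main}}

If $m=M$, then \eqref{eq:main} says $R_M=M!\,f$, so assume $M'\ge1$. Fix $x_1,\dots,x_{M'}\in\C$, not necessarily distinct. Write each $i\in[N')$ as $i=L(k-1)+\ell$ with $1\le k\le M'$ and $0\le\ell<L$, and set
\[
s_k(z)=\prod_{j<k}(z-x_j)^L,\qquad q_i(z)=s_k(z)\,(z-x_k)^\ell .
\]
Both $p_i$ and $q_i$ are monic of degree $i$, so $p_i$ is $q_i$ plus a linear combination of $q_0,\dots,q_{i-1}$. Collecting terms,
\begin{equation}\label{eq:newton}
\mathbf p(z)=\sum_{h\in[N')}q_h(z)\,\mathbf b_h,
\qquad\text{where}\qquad
\mathbf b_h\in\mathbf e_h+\spn\{\mathbf e_n:n>h\}.
\end{equation}
Take the Taylor coefficient of order $\ell$ at $x_k$. The polynomial $q_i$ contributes $s_k(x_k)$. Each $q_h$ with $h>i$ is divisible by $(z-x_k)^{\ell+1}$ and contributes nothing. Hence
\begin{equation}\label{eq:jet}
D^\ell\mathbf p(x_k)\in s_k(x_k)\,\mathbf b_i+\spn\{\mathbf b_h:h<i\}.
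\end{equation}
In the wedge product of a triangular system only the diagonal term survives. Applying this first to \eqref{eq:jet} and then to the $\mathbf b_h$ in \eqref{eq:newton} gives
\begin{equation}\label{eq:wedge}
\omega(x_1)\wedge\dots\wedge\omega(x_{M'})
=\prod_{k=1}^{M'}s_k(x_k)^L\cdot\mathbf b_0\wedge\dots\wedge\mathbf b_{N'-1}
=\Delta(\mathbf x)^\beta\,\mathbf e_0\wedge\dots\wedge\mathbf e_{N'-1}.
\end{equation}

Now put $v(x)=u(x)\prod_{j=1}^m(x-y_j)^\beta$, so that $\gamma_{\mathbf y}=\int_W\omega v\,d\mu$ by \eqref{eq:omega}. Multiply \eqref{eq:wedge} by $v(x_1)\cdots v(x_{M'})$ and integrate. In coordinates, the left side is a finite sum of products of one-variable functions, namely the integrands in \eqref{eq:gamma}. By Fubini's theorem it integrates to $\gamma_{\mathbf y}^{\wedge M'}$. Thus
\[
\PF\gamma_{\mathbf y}=\frac1{M'!}\int_{W^{M'}}\Delta(\mathbf x)^\beta\prod_{k=1}^{M'}v(x_k)\,d\mu^{M'}(\mathbf x).
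\]
Finally, grouping the factors in \eqref{eq:f} gives
\[
M!\,f(\mathbf y,\mathbf x)=\frac1Z\,\Delta(\mathbf y)^\beta\prod_{j=1}^m u(y_j)\cdot\Delta(\mathbf x)^\beta\prod_{k=1}^{M'}v(x_k).
\]
Substituting this in \eqref{eq:R} yields \eqref{eq:main}. \qed

\subsection{Proof of Theorem~\ref{thm:circ}}

On $\T$ we have $|x-y|^2=-(x-y)^2/(xy)$. As $\beta/2$ is even,
\[
|\Delta(\mathbf x)|^\beta=\Delta(\mathbf x)^\beta\prod_{k=1}^n x_k^{-(n-1)\beta/2},\qquad \mathbf x\in\T^n.
\]
The case $n=M$ lets us take $u(x)=x^{-(M-1)\beta/2}$. The case $n=m$ then turns the prefactor in \eqref{eq:main} into the one claimed.

Choose $p_i(x)=x^i$. We have $D^\ell x^a=\binom a\ell x^{a-\ell}$, and $\binom a\ell$ is a polynomial in $a$ with leading term $a^\ell/\ell!$. The ordinary Vandermonde determinant therefore gives
\[
\Wr(\mathbf p_{\mf t};x)=\wt\Delta\mf t\,x^{\Sigma\mf t-L(L-1)/2},
\qquad\text{and so}\qquad
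\Wr(\mathbf p_{\mf t};x)\,u(x)=\wt\Delta\mf t\,x^{\delta\mf t-\beta m/2}.
\]
Integration over $\T$ extracts constant terms, so $\gamma_{\mathbf y}=\sum_{\mf t}g_{-\delta\mf t}(\mathbf y)\,\wt\Delta\mf t\,\mathbf e_{\mf t}$.

Let $\gamma'$ be the $L$-vector in the statement, which has $g_{\delta\mf t}$ in place of $g_{-\delta\mf t}$. The reflection $i\mapsto N'-1-i$ preserves $\wt\Delta\mf t$ and negates $\delta\mf t$, and reversing $L$ vectors in a wedge product gives the sign $(-1)^{L/2}$. Hence the linear map $\mathbf e_i\mapsto\mathbf e_{N'-1-i}$ sends $\gamma_{\mathbf y}$ to $(-1)^{L/2}\gamma'$. It acts on $\Lambda^{N'}V'$ by $(-1)^{N'/2}$. Taking $M'$th wedge powers, we find
\[
(-1)^{N'/2}\PF\gamma_{\mathbf y}=(-1)^{LM'/2}\PF\gamma',
\]
so the two hyperpfaffians are equal. \qed

\section*{Appendix}

We check that the integrals in \eqref{eq:gamma} converge absolutely whenever \eqref{eq:f} is a probability density. Thus Theorem~\ref{thm:main} needs no moment hypothesis. There are no integrals when $M'=0$, so assume $M'\ge1$.

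The degree of $\Wr(\mathbf p_{\mf t};x)$ is at most $\Sigma\mf t-L(L-1)/2\le\beta(M'-1)$. Each integrand is therefore $u$ times a polynomial of degree at most $\beta(M-1)$. It suffices to show that $1$ and $x^{M-1}$ lie in the Lebesgue space $\mathcal L^\beta(|u|\,d\mu)$.

By Tonelli's theorem, for almost every $\mathbf a\in W^M$ all $M$ functions obtained from $f(\mathbf a)$ by letting one coordinate vary are integrable. Since $\int f\,d\mu^M=1$, some such $\mathbf a$ has $f(\mathbf a)\ne0$. Its coordinates are distinct, and $u$ vanishes at none of them. Integrability in the $k$th coordinate then says that $\prod_{j\ne k}(x-a_j)$ lies in $\mathcal L^\beta(|u|\,d\mu)$. By Lagrange interpolation, these $M$ polynomials span all polynomials of degree less than $M$, including $1$ and $x^{M-1}$.

\end{document}
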